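\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remar}{Remark}[section]

\title{Band Control of a Mutual Insurer with Independent Diffusion Risks Is Self-Enforcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the members of a mutual insurer have reason to stay with its optimal policy. The reserve is a diffusion controlled by calls and refunds, both with fixed and proportional costs, and by cheap reinsurance of each member's risk. The members are risk neutral and have a common discount rate. Any group of them may leave at any time, or refuse a call, and run its own mutual at the same transaction costs. We prove that when the members' risks are independent, the optimal band policy can be shared so that no group ever gains by leaving, whatever the costs and however much the members differ. If leavers forfeit the reserve, explicit fixed quotas of the calls and refunds achieve this. If they may withdraw their part of the reserve, explicit capital accounts and zero-sum premium rebates achieve it.

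Independence cannot be relaxed to small correlations of either sign. There are mutuals whose correlations are all positive and arbitrarily small, and others whose correlations are all nonpositive and arbitrarily small, in which every division of the value at zero reserve is blocked by some group.
\end{abstract}

\section{Introduction}

A mutual insurer regulates its reserve by calling funds from its members and by making refunds to them. When both operations carry fixed costs, the optimal policy is typically of band type (e.g., Constantinides and Richard \cite{CR}, Harrison \emph{et al.} \cite{HST}, Paulsen \cite{Paulsen}). Building on Cadenillas \emph{et al.} \cite{CCTZ}, Liu, Taksar and Yuan \cite{LTY} added dynamic proportional reinsurance and obtained an optimal band $(0,A,B,b)$. They found that calls are abandoned once their fixed cost exceeds a threshold $\overline{K^{+}}$, and they offered this as a partial explanation for the disappearance of mutual insurers. Their members are homogeneous and act as one decision maker.

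A policy that is best for the membership as a whole can be carried out only if the members stay and pay. The better risks in a P\&I Club may form a club of their own. They may wish to do so when a call falls due, and also when the reserve is large and they can take part of it with them. Thus the survival of a mutual depends on whether calls, refunds and the reserve can be divided so that no group of members ever prefers to leave.

In one period, this is the question of whether a cooperative game has a nonempty core. It has a long history in insurance (e.g., Baton and Lemaire \cite{BL}, Suijs \emph{et al.} \cite{SDB}, Denault \cite{Denault}, and recently Blier-Wong and Lauzier \cite{BWL}). The usual proofs rest on convexity, which fixed costs destroy. In inventory theory, Chen and Zhang \cite{CZ} obtained a nonempty core for the one-period newsvendor game with concave ordering cost, and Klijn and Slikker \cite{KS} did so for a consolidation model with independent and identical demand processes. Gerber and Shiu \cite{GS} gave conditions under which two dividend-paying Brownian firms gain from a merger. Armstrong \cite{Armstrong} studies contracts that are self-enforcing against coalitions in a different multi-period model of mutual insurance. Our requirement that no group leave at any date follows the dynamic core concepts of Kranich \emph{et al.} \cite{KPP}. We know of no earlier result on this requirement for a reserve under combined impulse and reinsurance control.

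We show that the requirement can always be met when the members have independent diffusion risks, each of which can be reinsured cheaply, that is, at the loading that the member pays. The reinsurance may be proportional, or excess-of-loss for claims with a finite third moment. There is no restriction on the number of members, on how much they differ, or on the size of the costs. Theorem \ref{main} gives two explicit contracts. In the first, each member has a fixed quota of every call and refund, and leavers forfeit the reserve. In the second, the entire reserve is held in accounts that leavers may withdraw without penalty. Each layer of the reserve belongs to the members in proportion to the variance retained from them at that level, and premiums are adjusted by rebates that sum to zero. Theorem \ref{corr} shows that arbitrarily small correlations of either sign can rule out every contract. The examples have many members.

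The proof uses the risk aversion $-V''/V'$ of the whole mutual as the independent variable. We split both $V$ and $V'-\min V'$ among the members in such a way that the pieces belonging to any coalition assemble into a supersolution of that coalition's quasi-variational inequalities (QVI). The control problems of the coalitions never have to be solved.

Section 2 sets up the model and defines self-enforcing contracts. Section 3 solves the QVI of the whole mutual and constructs the supersolutions. Section 4 contains the verification theorem and the main result. Correlated members are treated in Section 5, and Section 6 concludes.

\section{The Model}

\subsection{Feasible Control}

Let $N$ be a finite set of members. A \emph{coalition} is a nonempty set $S\subseteq N$. On a filtered probability space satisfying the usual conditions, let $(W_i)_{i\in N}$ be a standard Brownian motion. Its components are independent everywhere except in Section 5.

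The reinsurance available for member $i$ is described by a compact set $D_i\subset\mathbb R\times[0,\infty)$ of pairs $(m,s)$, where $m$ is the retained drift and $s$ the retained variance rate. A control for $S$ consists of predictable processes $(m_i(t),s_i(t))\in D_i$, $i\in S$, increasing stopping times $\tau_k$ (possibly infinite), and nonzero $\mathcal F_{\tau_k}$-measurable impulses $\xi_k$. The reserve is
\[
X(t)=x+\sum_{i\in S}\int_0^t m_i(v)\,dv+\sum_{i\in S}\int_0^t\sqrt{s_i(v)}\,dW_i(v)+\sum_{\tau_k\le t}\xi_k ,
\]
with $X(0-)=x\ge0$, and the ruin time is $\tau=\inf\{t:X(t)<0\}$. The control is admissible if $X(\tau_k)\ge0$ for all finite $\tau_k\le\tau$ and
\begin{equation}\label{admis}
E\sum_{\tau_k\le\tau}e^{-r\tau_k}(1+|\xi_k|)<\infty ,
\end{equation}
where $r>0$ is the discount rate.

Let $D_S$ be the set of pairs of total drift and total variance rate available to $S$, and put
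\begin{equation}\label{defh}
h_S(\theta)=\max_{(m,s)\in D_S}\Big(m-\frac{\theta s}{2}\Big),\qquad\theta\in\mathbb R .
\end{equation}
This function is convex and nonincreasing. By independence, $h_S=\sum_{i\in S}h_i$. We assume the following of each $h_i$.

\medskip
\noindent\textbf{(H)} \emph{The function $h_i$ is continuously differentiable and $h_i(+\infty)=0$. The function $(1+\theta^2)h_i'(\theta)$ is Lipschitz on every half-line $[\theta_1,\infty)$ and has a finite limit $-\psi_i<0$ at $+\infty$.}
\medskip

By convexity, (H) gives $h_i'<0<h_i$ everywhere, and $h_i(\theta)\sim\psi_i/\theta$ as $\theta\to\infty$. The maximizing pair in $D_i$ is unique and equals
\begin{equation}\label{feedback}
m_i^*(\theta)=h_i(\theta)-\theta h_i'(\theta),\qquad s_i^*(\theta)=-2h_i'(\theta).
\end{equation}
Letting $\theta\to\infty$ shows that $(0,0)\in D_i$, so any member's risk can be ceded in full.

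The main example is the \emph{proportional reinsurance} of \cite{LTY}, chosen member by member:
\[
D_i=\{(u\mu_i,u^2\sigma_i^2):0\le u\le1\},\qquad \mu_i,\sigma_i>0 .
\]
The maximizer is $u=\min\{1,\mu_i/(\sigma_i^2\theta)\}$ for $\theta>0$ and $u=1$ otherwise, so (H) holds.

A second example is cheap \emph{excess-of-loss reinsurance} (see Asmussen \emph{et al.} \cite{AHT}). For claim rate $\lambda>0$, loading $\gamma>0$ and claim size $Y>0$ with $EY^3<\infty$, the pairs are $(\gamma\lambda E[Y\wedge M],\lambda E[(Y\wedge M)^2])$, $0\le M\le\infty$. The maximizer is $M=\gamma/\theta$ for $\theta>0$ and $M=\infty$ otherwise. As functions of $\theta$, the quantity $(Y\wedge M)^2$ has Lipschitz constant $2Y^3/\gamma$, and $(\theta Y\wedge\gamma)^2$ has Lipschitz constant $2\gamma^2$ on $[1,\infty)$. Hence (H) holds again. Different members may have different kinds of treaty.

\subsection{Cost Structure and Value Functions}

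Fix $K^\pm>0$ and $0<c^-<c^+$. An impulse $\xi$ costs
\[
g(\xi)=K^++c^+\xi\quad(\xi>0,\text{ a call}),\qquad g(\xi)=K^--c^-|\xi|\quad(\xi<0,\text{ a refund}).
\]
The value of coalition $S$ on its own is
\[
V_S(x)=\sup E\Big[-\sum_{\tau_k\le\tau}e^{-r\tau_k}g(\xi_k)\Big],
\]
where the supremum is over its admissible controls. For one member with proportional reinsurance, $-V_S$ is the value function of \cite{LTY}.

\subsection{Self-Enforcing Contracts}

Suppose that $N$ follows an optimal control. A \emph{contract} specifies, in an adapted way,
\begin{enumerate}
\item how each amount $g(\xi_k)$ is divided among the members;
\item premium rebates, paid continuously at rates whose sum over the members is zero;
\item amounts $Z_i(t)\ge0$, with $\sum_iZ_i(t)\le X(t)$, that members take with them if they leave.
\end{enumerate}
The rebates do not pass through the reserve and bear no transaction cost. Let $C_i(t)$ be the conditional expected present value of all future net receipts of member $i$ under the contract.

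\begin{defin}
The contract is \emph{self-enforcing} if, for every coalition $S$ and every finite stopping time $\zeta$,
\begin{equation}\label{selfenf}
\sum_{i\in S}C_i(\zeta)\ \ge\ V_S\Big(\sum_{i\in S}Z_i(\zeta)\Big)\qquad\text{a.s.}
\end{equation}
At an intervention time, this is required both before and after the payment.
\end{defin}

In particular, no coalition gains by refusing a call and leaving. If the mutual starts from $x=0$, then \eqref{selfenf} puts the initial values $C_i$ in the \emph{core}
\begin{equation}\label{core}
\Big\{w\in\mathbb R^N:\ \sum_{i\in N}w_i=V_N(0),\ \ \sum_{i\in S}w_i\ge V_S(0)\ \text{for all }S\Big\}.
\end{equation}

\subsection{Variational Inequalities}

\begin{defin}
A \emph{supersolution} for $S$ is a continuous function $f:[0,\infty)\to[0,\infty)$, with a derivative that is locally Lipschitz on $(0,\infty)$ and bounded near $+\infty$, such that
\begin{align}
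\max_{(m,s)\in D_S}\Big(mf'+\frac s2f''\Big)&\le rf\qquad\text{a.e.},\label{Q1}\\
f(y)-f(x)&\le g(y-x)\qquad\text{for all }x,y\ge0,\ x\ne y.\label{Q2}
\end{align}
\end{defin}

We will use two observations. If $f'>0$ and $f''=-\theta f'$ at a point, then the left-hand side of \eqref{Q1} equals $f'h_S(\theta)$ there. Also, \eqref{Q2} follows from
\begin{equation}\label{areas}
\int_0^\infty(f'-c^+)^+dx\le K^+,\qquad\int_0^\infty(c^--f')^+dx\le K^- .
\end{equation}

\section{Solution of the QVI}

\subsection{The HJB Equation of the Whole Mutual}\label{whole}

We follow the construction of \cite{CCTZ} and \cite{LTY}: a solution of the Hamilton-Jacobi-Bellman (HJB) equation is first scaled to match $K^-$ and then shifted to match $K^+$. We write it in terms of the risk aversion $\theta$, much as \cite{AHT} uses the retention level.

Put $h=h_N$ and $\psi=\sum_i\psi_i$. The function $r+\theta h(\theta)$ is positive for $\theta\ge0$. On $(-\infty,0]$ it has derivative $h+\theta h'\ge h(0)>0$, so it has a single zero $\theta_*<0$, which is simple. On $J=(\theta_*,\infty)$ define
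\[
\ell(\theta)=\frac{-h'(\theta)}{r+\theta h(\theta)}>0,\qquad
P(\theta)=\kappa\exp\int_0^\theta t\,\ell(t)\,dt,\qquad
\pi(\theta)=\frac{P(\theta)h(\theta)}{r},
\]
where $\kappa>0$ is chosen below. Since $h'+\theta h\ell=-r\ell$, we have
\begin{equation}\label{ode}
\pi'=-\ell P,\qquad P'=\theta\ell P=-\theta\pi' .
\end{equation}
The function $\ell$ is not integrable at $\theta_*$, and $\ell(\theta)\sim\psi/((r+\psi)\theta^2)$ at $+\infty$. Hence $P$ decreases strictly from $+\infty$ to $\kappa$ on $(\theta_*,0]$ and increases strictly to $+\infty$ on $[0,\infty)$. Moreover, $\pi'/\pi=\frac{r}{r+\theta h}\,h'/h$, where $\theta h\to\psi$ and $h\to0$. Therefore $\pi(+\infty)=0$.

We choose $\kappa\in(0,c^-)$ so that
\begin{equation}\label{kappa}
\int_J(c^--P)^+\ell\,d\theta=K^- .
\end{equation}
The left-hand side decreases continuously and strictly from $+\infty$ to $0$ as $\kappa$ runs through $(0,c^-]$. Thus $\kappa$ exists, is unique, and tends to $c^-$ as $K^-\to0$. Define $\theta_b<0<\theta_B<\theta_A$ by $P(\theta_b)=P(\theta_B)=c^-$ and $P(\theta_A)=c^+$, and let
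\[
\overline{K^+}=\int_{\theta_A}^\infty(P-c^+)\ell\,d\theta\le\pi(\theta_A).
\]
If $K^+<\overline{K^+}$, define $\theta_0\in(\theta_A,\infty)$ by
\begin{equation}\label{theta0}
\int_{\theta_A}^{\theta_0}(P-c^+)\ell\,d\theta=K^+ .
\end{equation}
Otherwise put $\theta_0=\infty$, and read values at $\theta_0$ as limits.

The reserve level corresponding to $\theta$ is $x(\theta)=\int_\theta^{\theta_0}\ell(t)\,dt$. Let $\Theta$ be the inverse of this decreasing function, and put $A=x(\theta_A)$, $B=x(\theta_B)$ and $b=x(\theta_b)$. Then $0<A<B<b$. Define
\[
F(x)=\pi(\Theta(x))\quad(0\le x\le b),\qquad F(x)=F(b)+c^-(x-b)\quad(x>b).
\]
By \eqref{ode}, on $(0,b)$ we have
\begin{equation}\label{hjb}
F'=P(\Theta),\qquad F''=-\Theta F',\qquad F'h(\Theta)=rF .
\end{equation}
By \eqref{kappa} and \eqref{theta0},
\begin{equation}\label{match}
F(B)-F(b)=g(B-b),\qquad\text{and}\qquad F(A)-F(0)=g(A)\ \text{ if }\theta_0<\infty .
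\end{equation}

\subsection{Splitting the Solution among the Members}

Let $\beta_i=h_i'/h'>0$. By \eqref{feedback}, this is member $i$'s share of the retained variance, and $\sum_i\beta_i=1$. By (H), it is Lipschitz on $[\theta_b,\infty)$. Define
\begin{equation}\label{split}
p_i(\theta)=P(\theta)\int_0^\theta\beta_i\,\frac{\kappa P'}{P^2}\,dt,\qquad
\pi_i=\frac{\kappa h_i+p_ih}{r},\qquad
y_i(\theta)=\int_\theta^{\theta_0}\beta_i\ell\,dt .
\end{equation}
The quantity $\pi_i$ will be the value of membership to $i$, and $y_i$ will be the member's capital account. We write $\beta_S$, $p_S$, $\pi_S$ and $y_S$ for the sums over $i\in S$.

\begin{theor}\label{super}
For every coalition $S$ there is a supersolution $f_S$ for $S$ such that
\[
f_S(y_S(\theta))\le\pi_S(\theta)\qquad\text{for all }\theta\in[\theta_b,\theta_0].
\]
For $S=N$ one can take $f_N=F$.
\end{theor}

We prove the theorem by means of two propositions. The first records the properties of the splitting.

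\begin{prop}\label{ident}
Each $p_i$ is nonnegative on $J$, vanishes at $0$, and tends to $+\infty$ at both ends of $J$. Furthermore,
\begin{gather}
\kappa+p_N=P,\qquad\pi_N=\pi,\qquad y_N=x,\label{sums}\\
\pi_i'=-\ell\,(\kappa\beta_i+p_i)<0,\qquad p_i'=-\theta\pi_i',\label{odei}\\
r\pi_S\ge(\kappa+p_S)\,h_S\qquad\text{for every coalition }S.\label{key}
\end{gather}
\end{prop}

\begin{proof}
Since $P'$ has the sign of $\theta$, the integral defining $p_i$ increases strictly as $\theta$ moves away from $0$ in either direction. Together with the behavior of $P$, this gives the first assertions. Summing over $i$ gives $p_N=P(1-\kappa/P)$, and \eqref{sums} follows.

By \eqref{ode}, $p_i'=\theta\ell(\kappa\beta_i+p_i)$. Using $h_i'=\beta_ih'$, we obtain
\[
r\pi_i'=(\kappa\beta_i+p_i)(h'+\theta h\ell)=-r\ell(\kappa\beta_i+p_i),
\]
which proves \eqref{odei}. Finally,
\[
r\pi_S-(\kappa+p_S)h_S=p_S\sum_{j\notin S}h_j\ge0 .\qedhere
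\]
\end{proof}

The second proposition turns such a pair of functions into a supersolution. It does not use independence.

\begin{prop}\label{curve}
Let $S$ be a coalition, and let $\tilde\pi$ and $\tilde P$ be positive $C^1$ functions on $J$ such that
\begin{enumerate}
\item[(a)] $\tilde P'=-\theta\tilde\pi'$, $\tilde P(0)=\kappa$, and $\tilde P\to\infty$ at both ends of $J$;
\item[(b)] $\pi'\le\tilde\pi'<0$;
\item[(c)] $r\tilde\pi\ge\tilde Ph_S$.
\end{enumerate}
Put $\tilde x(\theta)=\int_\theta^{\theta_0}|\tilde\pi'|/\tilde P\,dt$. Then there is an increasing supersolution $f$ for $S$ with $f(\tilde x(\theta))=\tilde\pi(\theta)$ for all $\theta\in[\theta_b,\theta_0]$.
\end{prop}

\begin{proof}
By (a), (b) and \eqref{ode}, the function $\tilde P$ is strictly monotone on each side of $0$, and
\begin{equation}\label{PleP}
\kappa\le\tilde P\le P\qquad\text{on }J .
\end{equation}
In particular, $\tilde x\le\tilde\pi/\kappa$ is finite. Let $\tilde\theta<0$ solve $\tilde P(\tilde\theta)=c^-$. Then $\tilde\theta\le\theta_b$. Define $f(\tilde x(\theta))=\tilde\pi(\theta)$ for $\tilde\theta\le\theta\le\theta_0$, and continue $f$ linearly with slope $c^-$ to the right of $\tilde x(\tilde\theta)$. At the point $\tilde x(\theta)$, for $\tilde\theta<\theta<\theta_0$, we have
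\[
f'=\tilde P(\theta),\qquad f''=\tilde P'(\theta)/\tilde x'(\theta)=-\theta\tilde P(\theta).
\]
Thus $f$ is nonnegative, increasing, and as regular as required.

$1^\circ$. \emph{The differential inequality.} At the point $\tilde x(\theta)$, inequality \eqref{Q1} is condition (c). On the linear part, its left-hand side is $c^-h_S(0)\le c^-h_S(\tilde\theta)\le r\tilde\pi(\tilde\theta)\le rf$.

$2^\circ$. \emph{Calls.} The slope of $f$ can exceed $c^+$ only where $\theta>0$. By (b) and \eqref{PleP},
\[
\int_0^\infty(f'-c^+)^+dx=\int_0^{\theta_0}\Big(1-\frac{c^+}{\tilde P}\Big)^+|\tilde\pi'|\,d\theta
\le\int_0^{\theta_0}\Big(1-\frac{c^+}{P}\Big)^+|\pi'|\,d\theta=\min\{K^+,\overline{K^+}\}.
\]

$3^\circ$. \emph{Refunds.} Here we compare $f$ and $F$ at equal slopes. For $p>\kappa$, let $\tilde\theta_-(p)<0<\tilde\theta_+(p)$ be the solutions of $\tilde P=p$, and define $\theta_\pm(p)$ in the same way from $P$. By \eqref{PleP}, $|\tilde\theta_\pm(p)|\ge|\theta_\pm(p)|$. Since $|\tilde\pi'|=|\tilde P'|/|\theta|$, the substitution $p=\tilde P(\theta)$ on each side of $0$ gives
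\begin{align*}
\int_0^\infty(c^--f')^+dx&\le\int_J\Big(\frac{c^-}{\tilde P}-1\Big)^+|\tilde\pi'|\,d\theta
=\int_\kappa^{c^-}\Big(\frac{c^-}p-1\Big)\Big(\frac1{|\tilde\theta_-(p)|}+\frac1{\tilde\theta_+(p)}\Big)dp\\
&\le\int_\kappa^{c^-}\Big(\frac{c^-}p-1\Big)\Big(\frac1{|\theta_-(p)|}+\frac1{\theta_+(p)}\Big)dp
=\int_J\Big(\frac{c^-}{P}-1\Big)^+|\pi'|\,d\theta .
\end{align*}
The last integral equals $K^-$ by \eqref{ode} and \eqref{kappa}. Hence \eqref{areas} holds, and so does \eqref{Q2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{super}]
Take $\tilde\pi=\pi_S$ and $\tilde P=\kappa+p_S$. Proposition \ref{ident} gives (a) and (c). It also gives (b), because $\pi'-\pi_S'=\sum_{j\notin S}\pi_j'\le0$. Since $\beta_S\le1$,
\[
\tilde x(\theta)=\int_\theta^{\theta_0}\frac{\kappa\beta_S+p_S}{\kappa+p_S}\,\ell\,dt\ \ge\ y_S(\theta).
\]
The function $f_S$ supplied by Proposition \ref{curve} is increasing, so $f_S(y_S(\theta))\le\pi_S(\theta)$. For $S=N$ we have $(\tilde\pi,\tilde P)=(\pi,P)$, and the construction yields $F$.
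\end{proof}

\section{Verification Theorem and the Self-Enforcing Contracts}

\begin{theor}\label{verif}
If $f$ is a supersolution for $S$, then $V_S\le f$.
\end{theor}

\begin{proof}
Let $j$ be a smooth probability density supported in $[1,2]$, and put $f_\varepsilon(x)=\int f(x+\varepsilon z)j(z)\,dz$. Inequalities \eqref{Q1} and \eqref{Q2} are preserved by these shifts and by averaging. Hence $f_\varepsilon$ satisfies them everywhere on $[0,\infty)$. It is smooth and has a bounded derivative. For an admissible control, only finitely many impulses occur up to $t\wedge\tau$, and It\^o's formula gives
\[
0\le E\big[e^{-r(t\wedge\tau)}f_\varepsilon(X(t\wedge\tau))\big]\le f_\varepsilon(x)+E\sum_{\tau_k\le t\wedge\tau}e^{-r\tau_k}g(\xi_k).
\]
Let $t\to\infty$, using \eqref{admis} and dominated convergence, and then let $\varepsilon\to0$.
\end{proof}

The \emph{band control} for $N$ is defined as follows. Between interventions, it uses the pairs \eqref{feedback} with $\theta=\Theta(X(t))$. When the reserve is at or above $b$, a refund brings it to $B$. If $\theta_0<\infty$, a call brings it from $0$ to $A$. If $\theta_0=\infty$, there are no calls. In the trivial case $\theta_0=\infty$ and $x=0$, all risk is ceded and no payments of any kind are made.

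\begin{theor}\label{band}
The band control is admissible and optimal, it never leads to ruin, and $V_N=F$.
\end{theor}

\begin{proof}
Theorems \ref{super} and \ref{verif} give $V_N\le F$. In the trivial case $F(0)=0$, so we may leave it aside.

Let $m(x)$ and $s(x)$ be the total drift and variance rate under the band control. The coefficients of the equation for $X$ are locally Lipschitz, with $s>0$, on $(0,b]$, and on $[0,b]$ if $\theta_0<\infty$. If $\theta_0=\infty$, then $x(\theta)$, $m$, $\sqrt s$ and $h$ are all of exact order $1/\theta$ as $\theta\to\infty$. In that case $\log X$ has bounded drift and volatility between refunds, so $X$ never reaches $0$. Thus $X$ is well defined and $\tau=\infty$. Each intervention leaves the reserve at one of the interior points $A$ and $B$. Hence $Ee^{-r\tau_k}$ decays geometrically, which gives \eqref{admis}.

Let $\varphi$ be continuous on $[0,b]$, with a locally Lipschitz derivative on the state space just described and with $0\le\varphi'\le F'$. Suppose that $\chi=r\varphi-m\varphi'-\frac s2\varphi''$ is bounded. It\^o's formula applies to $\varphi$, and null sets of reserve levels are immaterial because $s>0$. The stochastic integral has a bounded integrand, since $\sqrt s\,F'\le Ch(\Theta)F'=CrF$ for some constant $C$. Therefore, for every finite stopping time $\zeta$,
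\begin{equation}\label{rep}
\varphi(X(\zeta))=E\Big[\int_\zeta^\infty e^{-r(t-\zeta)}\chi(X(t))\,dt-\sum_{\tau_k>\zeta}e^{-r(\tau_k-\zeta)}\Delta_k\varphi\ \Big|\ \mathcal F_\zeta\Big],
\end{equation}
where $\Delta_k\varphi=\varphi(X(\tau_k))-\varphi(X(\tau_k-))$. For $x\le b$, the same identity holds with $X(\zeta-)$ on the left and the sum taken over $\tau_k\ge\zeta$.

For $\varphi=F$, we have $\chi=0$ by \eqref{hjb} and $\Delta_kF=g(\xi_k)$ by \eqref{match}. So the band control earns $F(x)$ for $x\le b$. For $x>b$ it earns $F(B)-g(B-x)=F(x)$.
\end{proof}

\begin{remar}
In \cite{LTY}, the case $K^+>\overline{K^+}$ is interpreted as optimal bankruptcy, and the problem in which ruin is forbidden is left open for that case. Theorem \ref{band} shows that forbidding ruin changes nothing. As in H{\o}jgaard and Taksar \cite{HT}, the retention vanishes linearly at zero, and a positive reserve is never exhausted.
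\end{remar}

We can now state the main result. Define the quotas and the rebate rates by
\begin{align}
q_i&=\lim_{\theta\uparrow\theta_0}\frac{\pi_i(\theta)}{\pi(\theta)}
=\frac{\kappa}{P(\theta_0)}\,\frac{h_i(\theta_0)}{h(\theta_0)}+\int_0^{\theta_0}\beta_i\,\frac{\kappa P'}{P^2}\,d\theta,\label{quota}\\
\phi_i&=\kappa\big[h_i-\beta_ih+(r+\theta h)\beta_i'\big].\label{rebate}
\end{align}
The first term on the right of \eqref{quota} is zero if $\theta_0=\infty$. We set all the $\phi_i$ to zero on the null set where some $\beta_j'$ does not exist. The $q_i$ are positive and sum to one. The $\phi_i$ are bounded on $[\theta_b,\infty)$ and sum to zero.

\begin{theor}\label{main}
Let the members be independent and satisfy \textup{(H)}. Let $r>0$, $K^\pm>0$ and $0<c^-<c^+$ be arbitrary, and let the mutual follow the band control from any $x\in[0,b]$. Then both of the following contracts are self-enforcing.
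\begin{enumerate}
\item[(i)] \textup{(Fixed quotas.)} Member $i$ pays the fraction $q_i$ of the cost of each call and receives the fraction $q_i$ of each net refund. There are no rebates, and leavers take nothing.
\item[(ii)] \textup{(Full withdrawal rights.)} Member $i$ pays $\pi_i(\theta_A)-\pi_i(\theta_0)>0$ at each call, receives $\pi_i(\theta_b)-\pi_i(\theta_B)>0$ at each refund, and receives a rebate at rate $\phi_i(\Theta(X(t)))$. On leaving, the member takes $Z_i(t)=y_i(\Theta(X(t)))$. These accounts increase with the reserve and sum to $X(t)$.
\end{enumerate}
In particular, the core \eqref{core} contains the vector $(q_iV_N(0))_{i\in N}$.
\end{theor}

\begin{proof}
Theorems \ref{super} and \ref{verif} give, for every coalition $S$,
\begin{equation}\label{stab}
V_S(y_S(\theta))\le\pi_S(\theta),\qquad\theta_b\le\theta\le\theta_0 .
\end{equation}
At $\theta=\theta_0$ this reads
\begin{equation}\label{stab0}
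V_S(0)\le\pi_S(\theta_0)=\sum_{i\in S}q_iF(0),
\end{equation}
where the last two expressions are zero if $\theta_0=\infty$. This proves the statement about the core and settles the trivial case.

$1^\circ$. Under contract (i), formula \eqref{rep} with $\varphi=F$ gives $C_i=q_iF(X)$, both before and after any payment. Since $F$ is increasing, \eqref{selfenf} follows from \eqref{stab0}.

$2^\circ$. Under contract (ii), the payments at a call sum to $g(A)$ and the receipts at a refund sum to $-g(B-b)$, by \eqref{sums} and \eqref{match}. They are positive by \eqref{odei}. The assertions about the accounts follow from \eqref{split} and \eqref{sums}.

Put $\varphi=\pi_i\circ\Theta$. Since $\Theta'=-1/\ell(\Theta)$, equations \eqref{odei} give
\[
\varphi'=\kappa\beta_i+p_i\in[0,F'],\qquad\varphi''=-\theta\varphi'-\kappa\beta_i'/\ell\quad\text{a.e.},
\]
with $\theta=\Theta(x)$. We have $m-\theta s/2=h$ and $s/2=\ell(r+\theta h)$. Hence
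\[
r\varphi-m\varphi'-\frac s2\varphi''=\kappa h_i+p_ih-h(\kappa\beta_i+p_i)+\kappa(r+\theta h)\beta_i'=\phi_i .
\]
The net payment of member $i$ at time $\tau_k$ is $\Delta_k\varphi$. Thus \eqref{rep} shows that $C_i=\pi_i(\Theta(X))$, both before and after any payment, and \eqref{selfenf} is exactly \eqref{stab}.
\end{proof}

\begin{remar}
Once values satisfying \eqref{stab} are known, converting them into a flow of payments is the payoff distribution procedure of cooperative differential games (see Yeung and Petrosyan \cite{YP}). The new ingredients are the splitting \eqref{split} and inequality \eqref{stab}.
\end{remar}

\begin{remar}
The quota \eqref{quota} is a weighted average of the member's share of risk-adjusted profit at zero reserve and its shares of retained variance. For a given $h$, all terms of both contracts are linear in $h_i$. Hence members gain nothing by merging, or by splitting into independent parts with the same total $h_i$.

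For proportional reinsurance with $\theta_0\le\min_i\mu_i/\sigma_i^2$, nothing is ceded, and contract (ii) is especially simple. Calls, refunds and the reserve are divided in the proportions $\beta_i=\sigma_i^2/\sum_j\sigma_j^2$, and the rebate is the constant $\kappa(\mu_i-\beta_i\sum_j\mu_j)$.
\end{remar}

\section{Correlated Members}

We now take proportional reinsurance and allow the $W_i$ to be correlated. If $\Sigma$ is the covariance matrix of $(\sigma_iW_i(1))_{i\in N}$, then $D_S$ consists of the pairs $(u\cdot\mu,u^\top\Sigma u)$, where $u\in[0,1]^N$ vanishes outside $S$. Theorem \ref{verif} and its proof are unchanged.

\begin{theor}\label{corr}
Let $0<\rho<1$. In each of the following two cases, there is a mutual with proportional reinsurance whose core \eqref{core} is empty.
\begin{enumerate}
\item[(i)] All correlations between distinct members lie in $[-\rho,0]$, $r=1$, and the costs $K^\pm>0$ and $0<c^-<c^+$ are prescribed arbitrarily.
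\item[(ii)] All correlations between distinct members equal $\rho$, $r=1/2$, and the costs are suitably chosen with $K^\pm>0$ and $0<c^-<1<c^+$.
\end{enumerate}
Starting from zero reserve, such a mutual has no self-enforcing contract.
\end{theor}

\subsection{The Case of Negative Correlation}

A fixed refund cost makes the value function convex below $b$. In that region, a member who hedges the others can be worth almost nothing to them.

\begin{proof}[Proof of Theorem \ref{corr}(i)]
Fix an integer $k$ with $k-1\ge1/\rho$. Take $n$ independent groups of $k$ members each, with correlation $-1/(k-1)$ within a group. Put $\varepsilon=1/(nk)$, $\mu_i=\varepsilon$ and $\sigma_i^2=2\varepsilon$.

$1^\circ$. \emph{The whole mutual.} If $j$ members of a group are retained in full and the rest are ceded, the group contributes $m=j\varepsilon$ and $s=2\varepsilon j(k-j)/(k-1)$. Thus it contributes at most $k\varepsilon$ to $m+s/2$. Since $m+s/2$ is convex in $u$, its maximum is attained at a vertex of the cube, and so $h_N(-1)\le1$.

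Let $b>0$ solve $c^-(b-1+e^{-b})=K^-$, and put $\kappa=c^-e^{-b}$. Then
\begin{equation}\label{bk}
c^-b-K^-=\kappa(e^b-1).
\end{equation}
Let $f(x)=\kappa e^x$ on $[0,b]$, continued linearly with slope $c^-$. Inequality \eqref{Q1} holds because $h_N(0)\le h_N(-1)\le1$, and \eqref{areas} holds by \eqref{bk}. Hence $V_N(0)\le\kappa$.

$2^\circ$. \emph{The mutual without one member.} Let $n\ge2$ be so large that $\varepsilon<b$. The coalition $N\setminus\{i\}$ can repeat the following cycle, starting from $0$. First it cedes the incomplete group. The reserve then grows without risk at rate $1-1/n$ and reaches $\varepsilon$ at time $t_0=\varepsilon n/(n-1)$. Next it retains everything, with drift $1-\varepsilon$ and variance rate $2\varepsilon$, until the reserve hits $0$ or $b$. At $b$ it refunds the entire reserve. This control is admissible and avoids ruin.

Let $L_0$ and $L_b$ be the expected discount factors over the second phase on the events of exit at $0$ and at $b$, respectively. During that phase, $e^{-t+X(t)}$ and $e^{-t-X(t)/\varepsilon}$ are bounded martingales. Hence $L_0+L_be^b=e^\varepsilon$ and $L_0\le e^{-1}$. It follows that
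\[
Q:=L_b(e^b-1)\ge(1-e^{-1})(1-e^{-b}),\qquad L_0+L_b=e^\varepsilon-Q .
\]
By \eqref{bk}, the value $\omega$ of the control satisfies $e^{t_0}\omega=(e^\varepsilon-Q)\omega+\kappa Q$. Therefore
\[
V_{N\setminus\{i\}}(0)\ge\omega=\frac{\kappa Q}{Q+e^{t_0}-e^\varepsilon}\ge\kappa\Big(1-\frac{C\varepsilon}{n}\Big),
\]
with $C$ independent of $n$.

$3^\circ$. In any division of $V_N(0)$, some member $i$ receives at least $\varepsilon V_N(0)$. The others then receive at most $(1-\varepsilon)\kappa$, which is less than $V_{N\setminus\{i\}}(0)$ when $n>C$.
\end{proof}

\subsection{The Case of Positive Correlation}

Suppose that $\Sigma$ is positive definite with nonnegative entries, and restrict $\mu$ and $\Sigma$ to a coalition $S$. For $\theta>0$, the maximizing $u$ in \eqref{defh} is the projection of $\Sigma^{-1}\mu/\theta$ onto the unit cube in the norm defined by $\Sigma$. The maximizer equals $(1,\dots,1)$ for all $\theta$ below some positive number, and it is a constant nonzero vector divided by $\theta$ for large $\theta$. Thus it is locally Lipschitz, and $h_S$ satisfies (H). These are the only properties used in Section \ref{whole}, in Proposition \ref{curve} with $(\tilde\pi,\tilde P)=(\pi,P)$, and in Theorem \ref{band}. Those results therefore apply to each coalition on its own, with $h=h_S$.

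For such a coalition, define $G$ by $G(P(\theta))=\pi(\theta)$ for $\theta>0$. By \eqref{ode}, $G'(P(\theta))=-1/\theta$. Put
\begin{equation}\label{Phi}
\Phi(\omega)=\int_{c^+}^\infty(G(p)-\omega)^+\,\frac{c^+}{p^2}\,dp .
\end{equation}
This function is continuous, and it is strictly decreasing where it is positive.

\begin{prop}\label{reserv}
$V_S(0)=\min\{\omega\ge0:\Phi(\omega)\le K^+\}$.
\end{prop}

\begin{proof}
For $\theta_A\le\theta_1\le\infty$, integration by parts gives
\[
\int_{\theta_A}^{\theta_1}(P-c^+)\ell\,d\theta=\int_{\theta_A}^{\theta_1}\Big(1-\frac{c^+}P\Big)(-\pi')\,d\theta=\Phi(\pi(\theta_1)).
\]
The claim follows from $V_S(0)=\pi(\theta_0)$ and the definition of $\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}(ii)]
We work with $c^-=1<c^+$. Multiplying $g$ by a constant slightly below one then gives $c^-<1<c^+$ and multiplies all values by that constant.

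$1^\circ$. \emph{A limiting family.} For $a,z>0$, consider a riskless drift $a$ together with an exposure of at most $z$ to a single risk:
\[
h_{a,z}(\theta)=a+\max_{0\le u\le z}\Big(u-\frac{\theta u^2}2\Big).
\]
Define $\ell$, $P$ and $\pi$ on $[0,\infty)$ by the formulas of Section \ref{whole}, with $r=1/2$ and $\kappa=1$. Now $P$ has a finite limit $\bar P(a,z)$. Integrating separately over $\theta\le1/z$ and $\theta\ge1/z$, we find
\[
\log\bar P(a,z)=\int_0^1\frac{t\,dt}{1+2t(1+a/z)-t^2}+\frac12\log\Big(1+\frac za\Big).
\]
Thus $\bar P$ is smooth and homogeneous of degree zero, with $\partial_a\bar P<0$. The function $\pi$ decreases to $\Gamma(a,z)=2a\bar P(a,z)$, which is smooth and homogeneous of degree one.

Define $G$ as before for $1<p<\bar P$, and put $G=\Gamma$ for $p\ge\bar P$. For $\theta\ge1/z$ we have $P=\bar P\,(1+1/(a\theta))^{-1/2}$ and $\pi=P(2a+1/\theta)$. Eliminating $\theta$ gives
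\begin{equation}\label{Gexp}
G(p)=\Gamma+\frac ap\big((\bar P-p)^+\big)^2\qquad\text{for }p\ge\bar P\,(1+z/a)^{-1/2}.
\end{equation}
Let $\Phi_{a,z}$ be given by \eqref{Phi}, and put $\omega(a,z)=\min\{\omega\ge0:\Phi_{a,z}(\omega)\le K^+\}$. Since $G\ge\Gamma$ and $c^+p^{-2}dp$ is a probability measure on $[c^+,\infty)$,
\begin{equation}\label{low}
\omega(a,z)\ge\Gamma(a,z)-K^+ .
\end{equation}

$2^\circ$. \emph{Choice of the costs of a call.} Write $P_0=\bar P(1,1)>1$. For small $\eta>0$, put
\[
c^+=P_0-\eta,\qquad K^+=\int_{c^+}^{P_0}(P_0-p)^2\frac{c^+}{p^3}\,dp=O(\eta^3),\qquad\delta=\eta^{3/2}.
\]
By \eqref{Gexp}, $\omega(1,1)=\Gamma(1,1)$. Below, $c_1,\dots,c_4$ are positive constants independent of $\eta$.

At $(a,z)=(1-\delta,1)$ we have $\bar P=P_0+\Delta$ with $\Delta\sim c_1\delta$. Write $\Gamma_1=\Gamma(1-\delta,1)$. From \eqref{Gexp} and the inequality $(P_0+\Delta-p)^2\ge(P_0-p)^2+2\Delta(P_0-p)$, we get for small $\eta$
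\[
\Phi_{1-\delta,1}(\Gamma_1)\ge(1-\delta)(K^++c_2\delta\eta^2)\ge K^++c_3\delta\eta^2 .
\]
The integrand in $\Phi_{1-\delta,1}(\Gamma_1)$ is supported on an interval of length $\eta+\Delta\le2\eta$, and $c^+p^{-2}\le1$ there. Thus $\Phi_{1-\delta,1}(\Gamma_1+t)\ge\Phi_{1-\delta,1}(\Gamma_1)-2\eta t$ for $t\ge0$. Consequently,
\[
\omega(1-\delta,1)\ge\Gamma(1-\delta,1)+c_4\eta^{5/2}.
\]
By Euler's identity for homogeneous functions,
\[
\Gamma(1-\delta,1)+\Gamma(1,1-\delta)+\Gamma(\delta,\delta)=2\Gamma(1,1)+O(\delta^2).
\]
We apply \eqref{low} at $(1,1-\delta)$ and at $(\delta,\delta)$. Both $\delta^2$ and $K^+$ are $O(\eta^3)$, so for small $\eta$
\begin{equation}\label{viol}
\omega(1-\delta,1)+\omega(1,1-\delta)+\omega(\delta,\delta)>2\,\omega(1,1).
\end{equation}
Fix such an $\eta$.

$3^\circ$. \emph{A finite mutual.} Take four classes $N_1,\dots,N_4$ of $n$ members each. Let $\mu_i=\delta/n$ in $N_1\cup N_2$ and $\mu_i=(1-\delta)/n$ in $N_3\cup N_4$. Let $\sigma_i=\mu_i/n$ in $N_1\cup N_3$ and $\sigma_i=\mu_i/\sqrt\rho$ in $N_2\cup N_4$. With all correlations equal to $\rho$, the matrix $\Sigma$ is positive definite with positive entries. Uniformly on the cube,
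\[
u^\top\Sigma u=\rho\Big(\sum_iu_i\sigma_i\Big)^2+(1-\rho)\sum_iu_i^2\sigma_i^2=\Big(\sum_{i\in N_2\cup N_4}u_i\mu_i\Big)^2+O(1/n).
\]
Consider the coalitions $N$, $S_1=N\setminus N_1$, $S_2=N\setminus N_2$ and $S_3=N_1\cup N_2$. As $n\to\infty$, their functions $h_S$ converge locally uniformly to $h_{1,1}$, $h_{1-\delta,1}$, $h_{1,1-\delta}$ and $h_{\delta,\delta}$, respectively. All these functions are convex and $C^1$, so the derivatives also converge locally uniformly.

For each $n$, choose $K^->0$ so small that $\kappa\ge1-1/n$ for all four coalitions. For each of them, the functions $P_n$ and $\pi_n$ then converge locally uniformly on $[0,\infty)$ to the functions $P$ and $\pi$ of step $1^\circ$. Hence $G_n(p)\to G(p)$ for $1<p<\bar P$. If $p\ge\bar P$, fix $\theta>0$. For large $n$ we have $P_n(\theta)<p$, and the slope of $G_n$ beyond $P_n(\theta)$ lies in $[-1/\theta,0]$. Thus
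\[
\pi_n(\theta)-p/\theta\le G_n(p)\le\pi_n(\theta).
\]
Letting $n\to\infty$ and then $\theta\to\infty$ gives $G_n(p)\to\Gamma=G(p)$.

The functions $G_n\le\pi_n(0)$ are uniformly bounded, so the functions \eqref{Phi} converge pointwise. Their limits are strictly decreasing where positive, and $K^+>0$. By Proposition \ref{reserv}, the four values $V_S(0)$ therefore converge to the corresponding $\omega(a,z)$. For large $n$, inequality \eqref{viol} yields
\[
V_{S_1}(0)+V_{S_2}(0)+V_{S_3}(0)>2V_N(0).
\]
Every member belongs to exactly two of $S_1$, $S_2$ and $S_3$, so a vector in the core would give the opposite inequality.
\end{proof}

\section{Conclusions}

With independent diffusion risks and cheap reinsurance, neither fixed costs nor differences among risk-neutral members give any group a reason to break away from a suitably organized mutual. The members need not commit themselves to stay or to meet future calls. This holds on both sides of the threshold $\overline{K^+}$, and it holds even when the whole reserve can be withdrawn, provided that premiums are adjusted by the rebates \eqref{rebate}.

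Dependence can change the answer. In the examples of Section 5, every division of the initial value leaves some group better off on its own, although each pairwise correlation is small. This is a possible source of instability that a model with a single decision maker cannot show.

Our proof uses continuous paths, so that one number measures the mutual's attitude to risk. It also uses the fact that any member can be ceded without loss, which gives $h_j\ge0$ in \eqref{key}. We have not determined whether Theorem \ref{main} extends to Cram\'er-Lundberg claims or to non-cheap reinsurance, or whether full withdrawal rights can always be granted without rebates.

\end{document}
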